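\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\I{{\mathcal I}}
\def\K{{\mathcal K}}
\def\U{{\mathcal U}}
\def\N{{\mathcal N}}
\def\Lag{{\mathcal L}}
\def\R{{\mathbb R}}
\def\M{{\mathsf M}}

\begin{document}

\title{Convergence of a linearized ADMM for symmetric higher-degree eigenvalue complementarity problems with an arbitrary penalty and separated step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ling, He and Qi proposed a linearized Alternating Direction Method of Multipliers (ADMM), with two blocks $u$ and $v$, for the symmetric tensor complementarity problem $0\le x\perp(\lambda^m\A+\lambda\B-\I)x^{m-1}\ge0$, and asked whether it converges. We study this question when $\A$ is strictly copositive, the step size of $v$ is small, and the step size of $u$ is sufficiently small in terms of that of $v$. The penalty parameter is any positive number. For $m=2$ and $m=3$, we prove that the whole sequence converges, and yields an eigenpair with $\lambda>0$, from every nonnegative start with $u^0\ne0$ and $\A(u^0)^m\ne1$. For $m\ge4$ the same holds if $0<\A(u^0)^m<1$ and $v^0\ne0$. The start need not be nearly feasible, and the step sizes can be chosen uniformly on compact sets of such starts. Finally, we show that the result for $m\le3$ fails for every $m\ge4$ and every penalty: there is an instance with a segment of starts that contains, for all such step sizes, a point whose orbit is bounded and does not converge.
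\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\A$ and $\B$ be real symmetric tensors of order $m\ge2$ and dimension $n$, and let $\I$ be the unit tensor. We consider the Tensor Higher-Degree Eigenvalue Complementarity Problem (THDEiCP) of finding $\lambda\in\R$ and $x\in\R^n\setminus\{0\}$ such that
\begin{equation}\label{eq:problem}
0\le x\ \perp\ (\lambda^m\A+\lambda\B-\I)x^{m-1}\ge0 .
\end{equation}
A solution is called an \emph{$m$-degree Pareto-eigenpair} of $(\A,\B,-\I)$. For $m=2$, this is a Quadratic Eigenvalue Complementarity Problem (QEiCP) in the sense of Seeger \cite{S11}. Throughout, $\A$ is \emph{strictly copositive}, that is, $\A x^m>0$ for all nonzero $x\ge0$.

Ling, He and Qi \cite{LHQ} introduced THDEiCP and related its positive eigenvalues to the stationary points of
\begin{equation}\label{eq:program}
\min\left\{\B u^m-m\kappa\,v^\top u^{[m-1]}\ \middle|\ \A u^m+\I v^m=1,\ u\ge0,\ v\ge0\right\},
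\qquad \kappa:=(m-1)^{\frac1m-1}.
\end{equation}
They solved \eqref{eq:program} by a linearized ADMM with a penalty parameter $\beta$ and proximal parameters $\gamma_1,\gamma_2$, taking $\beta=1$ and $\gamma_1=20\gamma_2$ in their experiments. Some runs diverged or stopped at zero, although all their tests with $m=2$ converged. They left the convergence of the method, local or global, as an open problem. Other methods for tensor eigenvalue complementarity problems are studied in \cite{CQ,FNZ,YSXY}.

The literature on nonconvex ADMM does not settle this problem. The results of \cite{Hong,LP,WYZ} concern linear constraints and require a sufficiently large penalty. The methods of \cite{BST,CHT,EN} allow nonlinear equality constraints, but one block enters the constraint linearly, and the penalty is large or is increased adaptively. Zhang and Luo \cite{ZL} observed that the projected linearized method can oscillate, and stabilized it by smoothing. The recent fixed-penalty analyses \cite{LDHC,LDWW} concern other iterations. In \eqref{eq:program}, both blocks enter the equality nonlinearly, both carry sign constraints, and the feasible set is nonconvex.

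In this paper, we show that the method of \cite{LHQ} needs no lower bound on the penalty when the two blocks move on different time scales. We say that a statement holds \emph{for separated parameters} if there is $\Gamma_2$ such that, for every $\gamma_2\ge\Gamma_2$, there is $\Gamma_1(\gamma_2)$ for which it holds whenever $\gamma_1\ge\Gamma_1(\gamma_2)$. Let $y$ denote the multiplier, and let $\mathcal S_m$ be the set of all $(u,v,y)\in\R^n_+\times\R^n_+\times\R$ such that $u\ne0$ and
\begin{equation}\label{eq:starts}
\A u^m\ne1\quad\text{if }m\in\{2,3\},
\qquad\qquad
\A u^m<1\ \text{ and }\ v\ne0\quad\text{if }m\ge4 .
\end{equation}
Our results are as follows.
\begin{itemize}
\item[(i)] For every $\beta>0$ and every compact set of starts in $\mathcal S_m$, the method converges for separated parameters. The limit gives an eigenpair with a positive eigenvalue (Theorem \ref{thm:main}).
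\item[(ii)] For every $m\ge4$ and every $\beta>0$, statement (i) becomes false if starts with $\A u^m>1$ are admitted, already for $\A=\I$ and $\B=0$ (Theorem \ref{thm:div}).
\end{itemize}
In (i), boundedness of the iterates is proved rather than assumed, and no nondegeneracy of the eigenpairs is required. For every $m$, any start with $u,v\ne0$ can be moved into $\mathcal S_m$ by shrinking $u$.

The main difficulty is the behavior from infeasible starts. With $\beta$ fixed and small steps, $v$ and $y$ oscillate with large amplitude, and the discretization error is of the same order as the damping. We show that the \emph{action} of this oscillation nevertheless decreases. Several ingredients are known: the view of multiplier methods as damped oscillators \cite{PB}, action variables and averaging \cite{Arnold}, and the comparison of a scheme with an exact flow \cite{HLW}. Two of our Lyapunov functions are of Bregman type in the variables $v_j^m$, in the spirit of \cite{AW}. The potential in Section \ref{sec:conv} is modeled on that of Hong \cite{Hong}, and Section \ref{sec:div} uses a topological horseshoe argument as in \cite{KY}.

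The rest of the paper is organized as follows. Section \ref{sec:alg} recalls the algorithm and proves some basic properties. Section \ref{sec:frozen} analyzes the iteration with $u$ held fixed. Sections \ref{sec:conv} and \ref{sec:div} prove (i) and (ii), and Section \ref{sec:concl} lists what remains open.

\medskip
\noindent{\bf Notation.} The vector $\A x^{m-1}$ has entries $\sum a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}$, and $\A x^m=x^\top\A x^{m-1}$. We write $x^{[r]}$ for the entrywise power, $[x]_+$ for the projection onto $\R^n_+$, and $\|x\|$ for the Euclidean norm. A superscript $+$ denotes the value after one iteration, and $\Delta F:=F^+-F$. The letters $c$ and $C$ denote positive constants that may depend on the data, on $\beta$ and on the compact sets under consideration, but not on $\gamma_1$ or $\gamma_2$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform on those sets.

\section{The algorithm and some basic properties}\label{sec:alg}

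Fix $\beta>0$. Put $\tau_1:=m/\gamma_1$, $\tau:=m/\gamma_2$ and
\[
\alpha(u):=\A u^m,\quad \phi(v):=\sum_jv_j^m,\quad b(u):=1-\alpha(u),\quad h(u,v):=\phi(v)-b(u),\quad g(u):=\kappa u^{[m-1]}.
\]
The augmented Lagrangian of \eqref{eq:program} is $\Lag=\B u^m-m\kappa v^\top u^{[m-1]}+yh+\frac\beta2h^2$, where $y$ is the negative of the multiplier in \cite{LHQ}. The linearized ADMM of \cite[Section 5.1]{LHQ} reads
\begin{equation}\label{eq:admm}
\begin{aligned}
u^+&=[u-\tau_1q]_+, & q&:=\B u^{m-1}-(m-1)\kappa\,{\rm diag}(v)u^{[m-2]}+\hat w\,\A u^{m-1},\\
v^+&=\big[v+\tau\big(g(u^+)-w\,v^{[m-1]}\big)\big]_+, & \hat w&:=y+\beta h(u,v),\quad w:=y+\beta h(u^+,v),\\
y^+&=y+\beta h(u^+,v^+).
\end{aligned}
\end{equation}
This map is jointly continuous in $(u,v,y)$ and $\tau_1\ge0$. We call the case $\tau_1=0$ the \emph{frozen iteration}. For $u\ge0$ with $0<\alpha(u)<1$, define
\[
\mu(u):=\big(b(u)/\phi(u)\big)^{1/m},\qquad v^*(u):=\mu(u)u,\qquad y^*(u):=\kappa\mu(u)^{1-m}.
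\]
Then $(v^*,y^*)$ is the unique solution of $g(u)=yv^{[m-1]}$, $\phi(v)=b(u)$, $v\ge0$.

\begin{proposition}\label{prop:fixed}
Let $(u,v,y)$ be a fixed point of \eqref{eq:admm}, where $\tau_1>0$ and $0<\alpha(u)<1$. Then $y>0$, and $(y^{1/(m-1)},u)$ solves \eqref{eq:problem}.
\end{proposition}

\begin{proof}
The third line of \eqref{eq:admm} gives $h=0$, so $w=\hat w=y$. Since $g\ge0$, the second line gives $g=yv^{[m-1]}$. Hence $v=\mu u$ and $y=y^*>0$. For $\lambda=y^{1/(m-1)}$ we have $(m-1)\kappa\mu=1/\lambda$, so $\lambda q=(\lambda^m\A+\lambda\B-\I)u^{m-1}$. The first line says that $0\le u\perp q\ge0$.
\end{proof}

We next describe the effect of a large multiplier. Suppose that $w\ge Y>0$ and that the entries of $g(u^+)$ are at most $\bar g$, where $\bar g>0$. Treating the cases $v_j\ge\rho_Y$ and $v_j<\rho_Y$ separately gives
\begin{equation}\label{eq:collapse}
v_j^+\le\max\{v_j-\tau\bar g,\ \rho_Y+\tau\bar g\},\qquad \rho_Y:=(2\bar g/Y)^{1/(m-1)}.
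\end{equation}

\begin{lemma}\label{lem:ustep}
There are $c_1,c_2>0$, depending only on $\A$, with the following property. For every compact set of pairs $(u,v)\ge0$ with $u\ne0$, there is $Y>0$ such that $\hat w\ge Y$ and $0<\tau_1\hat w\le1/Y$ imply
\[
c_1\le\frac{\alpha(u)-\alpha(u^+)}{\tau_1\hat w\,\alpha(u)^{2-2/m}}\le c_2 .
\]
\end{lemma}

\begin{proof}
We have $q=\hat w\A u^{m-1}+O(1)$, and $e:=u^+-u$ has entries $-\min\{u_i,\tau_1q_i\}$. Hence $\|e\|^2/\tau_1\le-q^\top e\le\tau_1\|q\|^2$. For large $Y$ we also have
\[
\|e\|\|u\|\ge-e^\top u\ge\tau_1q^\top u-\tau_1^2\|q\|^2\ge\tfrac12\tau_1\hat w\,\alpha(u).
\]
By strict copositivity, $\alpha(u)$ is comparable to $\|u\|^m$. Thus $-q^\top e/\hat w$ is comparable to $\tau_1\hat w\,\alpha(u)^{2-2/m}$, with constants depending only on $\A$. Finally,
\[
\Delta\alpha=m\,q^\top e/\hat w+O(\|e\|/\hat w+\|e\|^2),
\]
and the remainder is $O(\tau_1\hat w/Y)$.
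\end{proof}

\begin{proposition}\label{prop:outside}
Let $\K$ be a compact set of starts with $\alpha(u^0)>1$. There is a compact set $\K'$ of points with $0<\alpha(u)<1$ such that, for separated parameters, every orbit starting in $\K$ visits $\K'$.
\end{proposition}

\begin{proof}
Choose $a>0$ and $M$ with $1+2a\le\alpha(u^0)\le M-1$ on $\K$, and let $\bar g$ bound the entries of $g$ on $\{u\ge0\mid\alpha\le M\}$. Put $\varpi_-(t):=t^{2/m-2}/(2c_2)$ and $\varpi_+(t):=2t^{2/m-2}/c_1$. Since $\varpi_-$ is not integrable at $0$, there is $a'\in(0,\frac14)$ such that
\begin{equation}\label{eq:integrals}
\begin{aligned}
\int_{2a'}^{3/4}(\tfrac34-t)\varpi_-\,dt&>I:=\int_{3/4}^M(t-\tfrac34)\varpi_+\,dt,\\
\int_1^{1+a}(t-1)\varpi_-\,dt&>\int_{1-a'}^1(1-t)\varpi_+\,dt .
\end{aligned}
\end{equation}
Take $Y$ large, in particular large enough for Lemma \ref{lem:ustep} on $\{a'\le\alpha\le M,\ \phi\le1\}$, and fix a small $\tau$. In this proof, $o(1)$ refers to $\tau_1\to0$.

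In the frozen iteration, $w\ge y$ and $y$ increases by at least $2\beta a$ per step. By \eqref{eq:collapse}, it reaches a point with $y>Y+\beta$ and $\max_jv_j<\rho_Y+2\tau\bar g$. By continuity and compactness, for small $\tau_1$ the true orbit reaches such a point at an index $k_0$, with $\alpha(u^{k_0})=\alpha(u^0)+o(1)$ and $\tau_1(y^{k_0})^2=o(1)$.

Write $\alpha^k=\alpha(u^k)$, and follow the orbit from $k_0$ for as long as
\begin{equation}\label{eq:three}
y^k\ge Y+\beta,\qquad \alpha^k\ge a',\qquad \tau_1(y^k)^2/(2\beta)\le I+1 .
\end{equation}
Since $h\ge-1$, we have $w,\hat w\ge Y$ at these steps. So the bound on $v$ persists by \eqref{eq:collapse}, and $\alpha^k$ decreases by Lemma \ref{lem:ustep}. Moreover $\frac12\le\hat w/y\le2$, and therefore
\[
\tau_1y^k=\ell_k(\alpha^k-\alpha^{k+1})\quad\text{with}\quad \varpi_-(\alpha^k)\le\ell_k\le\varpi_+(\alpha^k).
\]
Each decrement of $\alpha$ lies between $c\tau_1$ and $C\sqrt{\tau_1}$, so \eqref{eq:three} eventually fails. At the first index $k$ where it fails, squaring the multiplier update and summing gives
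\[
\frac{\tau_1(y^k)^2}{2\beta}=\sum_{j=k_0}^{k-1}(\alpha^{j+1}-1+\eta_j)\,\ell_j\,(\alpha^j-\alpha^{j+1})+o(1),
\qquad \eta_j:=\phi(v^{j+1})+\frac{\beta(h^{j+1})^2}{2y^j}.
\]
Here $0\le\eta_j\le\frac14$, because $Y$ is large and $\tau$ is small.

We compare this Riemann sum with the integrals in \eqref{eq:integrals}. It is at most $I+o(1)$, and it would be less than $-c$ if $\alpha^k\le2a'$. So it is the first condition in \eqref{eq:three} that fails, and $Y\le y^k<Y+\beta$. This excludes $\alpha^k\ge1$, which would give $y^k\ge y^{k-1}$. It also excludes $1-a'\le\alpha^k<1$, since then the sum would exceed $c$. Hence we may take $\K'=\{a'\le\alpha\le1-a',\ \phi\le1,\ |y|\le Y+\beta\}$.
\end{proof}

\section{Convergence of the frozen iteration}\label{sec:frozen}

In this section, $u$ is fixed in a compact subset of $\{u\ge0\mid0<\alpha(u)<1\}$. All estimates are uniform in $u$, and $o(1)$ refers to $\tau\to0$. In every region considered below we have $\tau|w|v_j^{m-2}=o(1)$. The projection is then inactive, and the iteration is
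\begin{equation}\label{eq:frozen}
d:=\Delta v=\tau(g-wv^{[m-1]}),\qquad w=y+\beta h,\qquad y^+=y+\beta h^+ .
\end{equation}
We put $G:=\sum_jv_j^{2m-2}$. For every constant $\bar y$, expanding the square gives
\begin{equation}\label{eq:dual}
\frac{\tau}{2\beta}\Delta(y-\bar y)^2=\tau(w-\bar y)h^++\frac{\tau\beta}2\big((\Delta h)^2-h^2\big).
\end{equation}

\subsection{The oscillator and its action}

With $\epsilon:=\sqrt{\tau\beta}$ and $p:=y\sqrt{\tau/\beta}$, the iteration \eqref{eq:frozen} becomes
\begin{equation}\label{eq:scaled}
v^+=v-\epsilon pv^{[m-1]}+\epsilon^2(g/\beta-hv^{[m-1]}),\qquad p^+=p+\epsilon h^+ .
\end{equation}
This is a first-order scheme with step $\epsilon$ for the system
\begin{equation}\label{eq:osc}
\dot v=-pv^{[m-1]},\qquad \dot p=h\qquad\text{on }\ \Omega:=(\R^n_+\setminus\{0\})\times\R .
\end{equation}
Given $(v,p)\in\Omega$, let $v(\sigma)$ solve $dv/d\sigma=v^{[m-1]}$ with $v(0)=v$. The orbit of \eqref{eq:osc} moves along this curve with $\dot\sigma=-p$, and the square of its last coordinate equals
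\[
P(\sigma):=p^2-2\int_0^\sigma h(v(s))\,ds=p^2-\|v(\sigma)\|^2+\|v\|^2+2b\sigma .
\]
As a function of $\sigma$, $h$ is convex and has derivative $mG>0$. Hence $P''<0$ and $P'''\le0$. Also, $P\to-\infty$ at both ends of its domain. So every orbit other than an equilibrium ($p=h=0$) is periodic, and runs between two simple zeros $\sigma_-<\sigma_+$ of $P$. Its \emph{action} and period are
\[
J=2\int_{\sigma_-}^{\sigma_+}P^{1/2}\,d\sigma,\qquad T=2\int_{\sigma_-}^{\sigma_+}P^{-1/2}\,d\sigma .
\]
Both are smooth away from the equilibria and constant on orbits. The action extends continuously by zero to the equilibria. Since $P'\le2b\le2$, we have
\begin{equation}\label{eq:Jp}
J\ge\tfrac23|p|^3 .
\end{equation}
Every orbit meets $\{\phi=b\}$, so \eqref{eq:Jp} shows that the sublevel sets of $J$ are compact subsets of $\Omega$.

Let $\M[\cdot]$ denote the time average over a periodic orbit. The averages of the time derivatives of $p$, $ph$ and $p^3$ vanish, and so
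\begin{equation}\label{eq:virial}
\sum_j\M[v_j^m]=b,\qquad \M[h^2]=m\M[p^2G],\qquad \M[p^2h]=0 .
\end{equation}
The next inequality will control the discretization error.

\begin{lemma}\label{lem:mean}
On every nonconstant orbit of \eqref{eq:osc},
\[
\sum_j\M[v_j^m]\,\M[p^2v_j^{m-2}]\le3\,\M[p^2G].
\]
\end{lemma}

\begin{proof}
For $m=2$, the left side equals $b\M[p^2]=\M[p^2G]$ by \eqref{eq:virial}. For $m\ge3$, we prove the inequality for each $j$ with $v_j>0$ separately.

Map $[\sigma_-,\sigma_+]$ affinely and increasingly onto $[-1,1]$, with new variable $x$. Up to constant factors,
\[
v_j^{m-2}=(1-\theta x)^{-1},\qquad v_j^m=(1-\theta x)^{-a},\qquad\text{where }0<\theta<1,\quad a:=\frac m{m-2}\le3 .
\]
Write $P=(1-x^2)\chi(x)$. The function $\chi$ is the second divided difference of $-P$ at $-1,x,1$. It is therefore positive and nondecreasing.

The average $\M[v_j^m]$ is the mean of $v_j^m$ for the density proportional to $(1-x^2)^{-1/2}\chi^{-1/2}$. The ratio $\M[p^2v_j^{2m-2}]/\M[p^2v_j^{m-2}]$ is its mean for the density proportional to $(1-\theta x)^{-1}(1-x^2)^{1/2}\chi^{1/2}$. Since $v_j^m$ is increasing, Chebyshev's integral inequality shows that deleting $\chi$ can only increase the first mean and decrease the second. It thus suffices to prove $F_a\le3S_{a+1}/S_1$, where
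\begin{align*}
F_a&:=\frac1\pi\int_{-1}^1\frac{(1-\theta x)^{-a}}{\sqrt{1-x^2}}\,dx=\sum_{k\ge0}\frac{(a)_{2k}}{4^k(k!)^2}\theta^{2k},\\
S_a&:=\frac2\pi\int_{-1}^1(1-\theta x)^{-a}\sqrt{1-x^2}\,dx=\sum_{k\ge0}\frac{(a)_{2k}}{4^k(k!)^2(k+1)}\theta^{2k},
\end{align*}
and $(a)_k$ is the rising factorial. The quantity $S_1$ increases with $\theta$ and equals $2$ at $\theta=1$. The ratio of the $k$th coefficient of $S_{a+1}$ to that of $F_a$ is $(1+2k/a)/(k+1)\ge\frac23$. Hence $S_{a+1}/S_1\ge F_a/3$.
\end{proof}

\begin{lemma}\label{lem:action}
Let $J_0\ge1$ and $0<\eta<1$. If $\tau$ is small enough, then every orbit of \eqref{eq:scaled} starting in $\{J\le J_0\}$ stays in $\{J\le J_0+1\}$, and satisfies $|p^k|\le\eta$ for all large $k$.
\end{lemma}

\begin{proof}
By Taylor expansion, one step of \eqref{eq:scaled} equals the time-$\epsilon$ flow of \eqref{eq:osc} plus $\epsilon^2R+O(\epsilon^3)$, where
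\[
R=\Big(\frac g\beta-\frac h2v^{[m-1]}-\frac{m-1}2p^2v^{[2m-3]},\ -\frac m2pG\Big).
\]
The flow preserves $J$. Hence $\Delta J=\epsilon^2\nabla J^\top R+o(\epsilon^2)$ on the compact set $\{\eta^3/8\le J\le J_0+1\}$.

For $v_j>0$, we have $\partial v_j(\sigma)/\partial v_j=(v_j(\sigma)/v_j)^{m-1}$. Differentiating the integral for $J$ gives
\[
\frac{\partial J}{\partial p}=Tp,\qquad \frac{\partial J}{\partial v_j}=T\,\frac{v_j^m-\M[v_j^m]}{v_j^{m-1}} .
\]
If $v_j=0$, then $\partial J/\partial v_j=0$, and we omit that index. Thus
\[
\frac{\nabla J^\top R}T=\sum_j\big(v_j^m-\M[v_j^m]\big)\Big(\frac{g_j}{\beta v_j^{m-1}}-\frac h2-\frac{m-1}2p^2v_j^{m-2}\Big)-\frac m2p^2G .
\]
The terms containing $g_j$ have nonpositive average, since $v_j^m$ and $v_j^{1-m}$ vary in opposite directions. By \eqref{eq:virial} and Lemma \ref{lem:mean},
\[
\frac{\M[\nabla J^\top R]}T\le-\frac{3m-1}2\M[p^2G]+\frac{m-1}2\sum_j\M[v_j^m]\,\M[p^2v_j^{m-2}]\le-\M[p^2G]<0 .
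\]

Consider an iterate with $\eta^3/4\le J\le J_0$. The next $\lfloor T/\epsilon\rfloor$ iterates follow its periodic orbit with error $O(\epsilon)$. During these steps $J$ changes by $O(\epsilon)$, and the total change is $\epsilon T\,\M[\nabla J^\top R]+o(\epsilon)\le-c\epsilon$. At an iterate with $J<\eta^3/4$, one step changes $J$ by $o(1)$. Hence the orbit stays in $\{J\le J_0+1\}$ and eventually remains in $\{J\le\eta^3/2\}$. Now apply \eqref{eq:Jp}.
\end{proof}

\subsection{Convergence to the equilibrium}

\begin{proposition}\label{prop:frozen}
Let $\mathcal C\subset\Omega$ be compact. If $\tau$ is small enough, then every frozen orbit with $(v^0,p^0)\in\mathcal C$ satisfies $(v^k,y^k)\to(v^*,y^*)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:action} with a small $\eta$ to be chosen. For large $k$, we have $\|v\|\le C$ and $\tau w^2\le C\eta^2$, with $C$ independent of $\eta$.

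If $v_j\le\tau^{3/4}g_j$, then $d_j\ge\tau g_j/2$. In all cases, $v_j^+\ge v_j/2$. So eventually $v_j\ge\frac12\tau^{3/4}g_j$, and hence $|d_j|\le C\tau^{1/4}v_j$, for all $j$. Coordinates that vanish at this stage remain zero, and we omit them. Put $\omega_j:=(v_j^*)^m$, $r_j:=g_j-y^*v_j^{m-1}$ and
\[
V^*:=\sum_j\int_{v_j^*}^{v_j}\frac{t^m-\omega_j}{t^{m-1}}\,dt+\frac\tau{2\beta}(y-y^*)^2\ge0,
\qquad D_j:=\frac{(\omega_j-v_j^m)r_j}{v_j^{m-1}} .
\]
Since $g_j=y^*(v_j^*)^{m-1}$, we have $D_j\ge|v_j-v_j^*||r_j|\ge cr_j^2$. Taylor's formula, $\sum_j\omega_j=b$ and \eqref{eq:dual} give
\[
\Delta V^*\le-\tau\sum_jD_j+\tau(w-y^*)\Delta h+C\tau\|d\|^2+\frac12\sum_jd_j^2\Big(1+(m-1+o(1))\frac{\omega_j}{v_j^m}\Big).
\]
From $\tau(w-y^*)v_j^{m-1}=\tau r_j-d_j$ we obtain
\[
\tau(w-y^*)\Delta h=\sum_j(m+o(1))\,d_j(\tau r_j-d_j)\le-(m-\tfrac18)\|d\|^2+C\tau^2\sum_jD_j .
\]
If $\omega_j\le2v_j^m$, the $j$th second-order term is at most $(m-\frac12+o(1))d_j^2$. Otherwise $D_j\ge c\,\omega_jg_j/v_j^{m-1}\ge c\,\omega_jy^*$, and that term is at most
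\[
C\omega_j\big(\tau^2g_j^2v_j^{-m}+\tau^2w^2v_j^{m-2}\big)\le C(\tau^{1/4}+\eta^2)\tau D_j .
\]
Choosing first $\eta$ and then $\tau$ small gives $\Delta V^*\le-\frac\tau2\sum_jD_j-\frac14\|d\|^2$. Hence $r_j\to0$ and $d\to0$. The first limit gives $v\to v^*$ and $h\to0$, and then the second gives $y\to y^*$.
\end{proof}

The points of $\K'$ in Proposition \ref{prop:outside} may have $v$ arbitrarily close to zero, where Proposition \ref{prop:frozen} does not apply. The next result covers them. It is the only place where $m\le3$ is used.

\begin{proposition}\label{prop:absorb}
Let $m\in\{2,3\}$ and $M>0$. There is a compact set $\mathcal C\subset\Omega$ such that, for all small $\tau$, every frozen orbit with $v^0\ge0$, $\|v^0\|\le M$ and $|y^0|\le M$ has $(v^k,p^k)\in\mathcal C$ for some $k$.
\end{proposition}

\begin{proof}
We may assume that $g_1=\max_jg_j\ge c$. Define $\delta$ by $\delta^{m-1}=\tau^{4/5}$, and put
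\[
\psi(s):=\int_1^s\max\{t,\delta\}^{1-m}dt,\qquad
V:=\frac12\|v\|^2-b\psi(v_1)+\frac{\tau y^2}{2\beta},
\]
\[
\ell:=\psi'(v_1),\qquad Q:=\frac{\tau w^2v_1^{m-1}}{v_1+\delta}.
\]
Since $m\le3$, we have $V\le C_0\tau^{-2/5}$ at the start, for a constant $C_0$. We work in the region $V\le2C_0\tau^{-2/5}$. There $\|v\|\le C\tau^{-1/5}$ and $|y|+|w|\le C\tau^{-7/10}$. Consequently,
\[
\tau|w|(1+\|v\|^{m-2})=o(1),\qquad \tau G=o(1),\qquad |w|\delta^{m-1}=o(1),\qquad |d_1|=o(v_1+\delta).
\]
It follows that $\Delta h=-(m+o(1))\tau wG+O(\tau(1+\sqrt G))$, and in particular $|\Delta h|=o(1+|h|)$. Also, $\frac12\|d\|^2\le\tau^2w^2G+\tau^2\|g\|^2$. Using \eqref{eq:dual} with $\bar y=0$, we get
\begin{align}
\Delta\Big(\frac12\|v\|^2+\frac{\tau y^2}{2\beta}\Big)
&=\tau g^\top v-\tau bw+\tau w\Delta h+\frac{\tau\beta}2\big((\Delta h)^2-h^2\big)+\frac12\|d\|^2\notag\\
&\le-\tau bw+\tau\Big(C-\frac\beta4h^2-\frac12\tau w^2G\Big).\label{eq:abs1}
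\end{align}
Next, $v_1^{m-1}\ell=1$ unless $v_1<\delta$, and in that case $|w|=o(\ell)$. Therefore
\begin{equation}\label{eq:abs2}
-b\Delta\psi(v_1)\le-b\ell d_1+\frac{Cd_1^2}{(v_1+\delta)^m}\le\tau bw-\frac12\tau bg_1\ell+C_1\tau Q
\end{equation}
for a constant $C_1$.

To cancel the last term, we use the correction $Z:=\tau y\log(v_1+\delta)$, which is $o(1)$ in our region. We have
\[
\Delta Z=(1+o(1))\frac{\tau(w-\beta h)d_1}{v_1+\delta}+\tau\beta h^+\log(v_1^++\delta).
\]
The first term is at most $-\frac12\tau Q+o(\tau)(1+\ell+|h|)$. The second is at most $C\tau(1+|h|)(1+|\log(v_1+\delta)|)$. For every $\eta>0$ we have $\log^2(v_1+\delta)\le\eta(\ell+h^2)+C_\eta$. Hence, for every fixed $\eta>0$ and all small $\tau$,
\begin{equation}\label{eq:abs3}
\Delta Z\le-\tfrac12\tau Q+\tau\big(\eta(\ell+h^2)+C_\eta\big).
\end{equation}
Adding \eqref{eq:abs1}, \eqref{eq:abs2} and $2C_1$ times \eqref{eq:abs3}, with $\eta$ small, yields
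\[
\Delta(V+2C_1Z)\le\tau\big(C_2-c_3(\ell+h^2+\tau w^2G)\big)
\]
for constants $C_2,c_3>0$.

As long as $c_3(\ell+h^2+\tau w^2G)>C_2+1$, the function $V+2C_1Z$ decreases by at least $\tau$ per step. Since $Z$ and $Z^+$ are $o(1)$, the orbit remains in our region during these steps. As $V$ is bounded below, some iterate satisfies $c_3(\ell+h^2+\tau w^2G)\le C_2+1$. At that iterate $v_1\ge c$, $\|v\|\le C$ and $|p|\le C$.
\end{proof}

\section{Convergence of the linearized ADMM}\label{sec:conv}

We now let $u$ move. For small $a>0$ and $r>0$, put
\[
\U:=\{u\ge0\mid\|u\|\ge a,\ \alpha(u)\le1-a\},\qquad
W:=\|v-v^*(u)\|^2+\frac\tau{m\beta}\big(y-y^*(u)\big)^2,
\]
and $\N_r:=\{(u,v,y)\mid u\in\U,\ v\ge0,\ W\le r\}$. In the next two results, the parameters are chosen sufficiently small in the order $a,\tau,r,\tau_1$, each in terms of the preceding ones. The constants $c$ and $C$ may depend on $a$, but not on the other three.

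\begin{lemma}\label{lem:invariant}
For such parameters, the map \eqref{eq:admm} sends $\N_r$ into itself.
\end{lemma}

\begin{proof}
For small $r$ and $\tau_1$, both $w$ and $\hat w$ are as close to $y^*(u)>0$ on $\N_r$ as we wish. The projection in the $v$-step is inactive.

Consider first a frozen step. Let $B\ge0$ be the Bregman distance $\phi(v^+)-\phi(v^*)-\nabla\phi(v^*)^\top(v^+-v^*)$. By the convexity of $\phi$ on $\R^n_+$,
\[
m(v^{[m-1]})^\top(v^+-v^*)\ge h^+-C\|d\|^2,\qquad mg^\top(v^+-v^*)=y^*(h^+-B).
\]
Combining these relations with $\Delta\|v-v^*\|^2=2d^\top(v^+-v^*)-\|d\|^2$ and \eqref{eq:dual}, we obtain
\[
\Delta W\le-(1-C\tau)\|d\|^2-\tfrac2m\tau y^*B .
\]
The right side is negative unless $W=0$. So the frozen map sends the compact set $\N_r$ into $\{W<r\}$, and the true map does the same for small $\tau_1$.

It remains to show that $u^+\in\U$. Since $\|u^+-u\|\le C\tau_1$, only two cases need attention. Suppose first that $\|u\|\le2a$. At $(v,y)=(v^*,y^*)$,
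\[
q^\top u=\B u^m-(m-1)\kappa\mu\,\phi(u)+\kappa\mu^{1-m}\alpha(u).
\]
This is negative for small $a$, because $\mu(u)\to\infty$ as $u\to0$. It remains negative on $\N_r$ for small $r$. Thus $u^\top u^+\ge\|u\|^2-\tau_1q^\top u\ge\|u\|^2$, and so $\|u^+\|\ge\|u\|$.

Suppose next that $\alpha(u)\ge1-2a$. Since $y^*(u)\to\infty$ as $\alpha(u)\to1$, for small $a$ we can apply Lemma \ref{lem:ustep} on $\{\frac12\le\alpha\le1,\ \phi\le1\}$. It gives $\alpha(u^+)<\alpha(u)$.
\end{proof}

\begin{proposition}\label{prop:capture}
For such parameters, every orbit of \eqref{eq:admm} that visits $\N_r$ has finite length and converges to a point of $\N_r$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:invariant}, we may assume that the whole orbit lies in $\N_r$. Put
\begin{gather*}
e^k:=u^k-u^{k-1},\qquad d^k:=v^k-v^{k-1},\qquad s^k:=d^{k+1}-d^k,\qquad \xi^k:=(v^k)^{[m-1]},\\
h_k:=h(u^k,v^k),\qquad \varepsilon_k:=\|e^{k+1}\|+\|d^k\|^2+\|d^{k+1}\|^2 .
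\end{gather*}
By taking $r$ and $\tau_1$ small, we ensure that $\|d^k\|\le\tau^2$ and $\|\xi^k\|\ge c$. Subtracting two consecutive $v$-updates, and expanding $h$, gives
\begin{equation}\label{eq:second}
s^k=-\tau H_kd^k-\tau\beta h_k\xi^k+O(\varepsilon_k),\qquad
h_{k+1}-h_k=m(\xi^k)^\top d^{k+1}+O(\varepsilon_k).
\end{equation}
Here $H_k$ is the sum of $m\beta\xi^k(\xi^k)^\top$ and a diagonal matrix that represents $w^{k-1}(\xi^k-\xi^{k-1})$ through the mean value theorem. Since $w^{k-1}>0$, we have $H_k\succeq m\beta\xi^k(\xi^k)^\top$. Also, $\|H_k\|\le C$. It is this semidefiniteness that replaces a large penalty. It implies
\[
-2(d^{k+1})^\top H_kd^k\le-m\beta\big((\xi^k)^\top d^{k+1}\big)^2+C\|s^k\|^2 .
\]

Let $E_k:=\|d^k\|^2+\frac{\tau\beta}mh_k^2$. Take the inner product of the first relation in \eqref{eq:second} with $2d^{k+1}$. Use the second relation, the last inequality, and the identity $-2h_k(h_{k+1}-h_k)=h_k^2-h_{k+1}^2+(h_{k+1}-h_k)^2$. The two multiples of $((\xi^k)^\top d^{k+1})^2$ cancel, and we get
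\[
E_{k+1}-E_k\le-\tfrac12\|s^k\|^2+C\varepsilon_k\big(\|d^{k+1}\|+|h_k|+\varepsilon_k\big).
\]
By \eqref{eq:second}, we also have $\tau^2h_k^2\le C(\|s^k\|^2+\tau^2\|d^k\|^2+\varepsilon_k^2)$. Young's inequality and the bound $\|d^k\|\le\tau^2$ now give
\begin{equation}\label{eq:energy}
\tau^{-2}(E_{k+1}-E_k)\le-ch_k^2+C\big(\|d^k\|^2+\|d^{k+1}\|^2+\tau^{-4}\|e^{k+1}\|^2\big).
\end{equation}

The gradient of $\Lag$ is $C$-Lipschitz on the convex hull of $\N_r$. Hence the descent lemma gives
\begin{equation}\label{eq:descent}
\Lag_{k+1}-\Lag_k\le-\frac{\gamma_1}2\|e^{k+1}\|^2-\frac{\gamma_2}2\|d^{k+1}\|^2+\beta h_{k+1}^2,
\end{equation}
where $\Lag_k:=\Lag(u^k,v^k,y^k)$. Moreover, $h_{k+1}^2\le2h_k^2+C(\|d^{k+1}\|^2+\|e^{k+1}\|^2)$. Define
\[
\Phi_k:=\Lag_k+K\tau^{-2}E_k+\frac{\gamma_2}4\|d^k\|^2,
\]
where $K=4\beta/c$ with $c$ from \eqref{eq:energy}. By \eqref{eq:energy} and \eqref{eq:descent},
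\[
\Phi_{k+1}-\Phi_k\le-\Big(\frac{\gamma_1}2-C\tau^{-4}\Big)\|e^{k+1}\|^2-\Big(\frac{\gamma_2}4-C\Big)\big(\|d^k\|^2+\|d^{k+1}\|^2\big)-\beta h_{k+1}^2 .
\]
Both coefficients in parentheses are positive for our parameters.

Let $z^k:=(u^k,v^k,y^k,v^{k-1})$. Then $\Phi_k=\Phi(z^k)$, where $\Phi$ is a polynomial plus the indicator function of $\{u\ge0\}$. There are $a_1,a_2>0$, depending on the parameters, such that
\[
\Phi(z^{k+1})\le\Phi(z^k)-a_1\|z^{k+1}-z^k\|^2,\qquad
{\rm dist}\big(0,\partial\Phi(z^{k+1})\big)\le a_2\|z^{k+1}-z^k\| .
\]
The first inequality has just been proved. The second follows from three facts: $-\gamma_1e^{k+1}-\nabla_u\Lag(u^k,v^k,y^k)$ is normal to $\R^n_+$ at $u^{k+1}$; $\nabla_v\Lag(u^{k+1},v^k,y^k)=-\gamma_2d^{k+1}$; and $\beta h_{k+1}=y^{k+1}-y^k$. By \cite[Theorem 2.9]{ABS}, a bounded sequence has finite length if it satisfies these two inequalities for a lower semicontinuous semialgebraic function that is continuous on its domain.
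\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $\A$ and $\B$ be symmetric tensors of order $m\ge2$, with $\A$ strictly copositive. Let $\beta>0$ be arbitrary, and let $\K$ be a compact subset of the set $\mathcal S_m$ defined by \eqref{eq:starts}. Then, for separated parameters, every orbit of \eqref{eq:admm} starting in $\K$ has finite length and converges to a stationary point $(\bar u,\bar v)$ of \eqref{eq:program} together with a multiplier $\bar y$. Moreover, $\bar u\ne0$, $\bar y>0$, and $(\bar y^{1/(m-1)},\bar u)$ is an $m$-degree Pareto-eigenpair of $(\A,\B,-\I)$.
\end{theorem}

\begin{proof}
The part of $\K$ on which $\alpha>1$ is compact, and it is empty if $m\ge4$. By Proposition \ref{prop:outside}, we may replace it by $\K'$, which does not depend on $\gamma_1$ or $\gamma_2$. So assume that $0<\alpha(u^0)<1$ on $\K$.

Choose $a$ small enough for Lemma \ref{lem:invariant}, and such that $\|u^0\|>a$ and $\alpha(u^0)<1-a$ on $\K$. For all small $\tau$, every frozen orbit from $\K$ converges to $(u^0,v^*(u^0),y^*(u^0))$. For $m\ge4$ this follows from Proposition \ref{prop:frozen}, and for $m\le3$ from Propositions \ref{prop:absorb} and \ref{prop:frozen}.

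Fix such a $\tau$, and then $r$ as in Proposition \ref{prop:capture}. Each frozen orbit enters the relatively open set $\{\|u\|>a,\ \alpha<1-a,\ W<r\}\subset\N_r$ after finitely many steps. By continuity, so does the true orbit from every nearby start when $\tau_1$ is small. Since $\K$ is compact, one threshold for $\tau_1$ serves all of $\K$. Proposition \ref{prop:capture} then shows that the orbit has finite length and converges, with $\bar u\in\U$. The limit is a fixed point of \eqref{eq:admm}, and hence a stationary point with its multiplier. Proposition \ref{prop:fixed} completes the proof.
\end{proof}

\section{Nonconvergence for tensors of order at least four}\label{sec:div}

We now show that the first case of \eqref{eq:starts} cannot be extended to any $m\ge4$.

\begin{theorem}\label{thm:div}
Let $m\ge4$, $n\ge1$, $\A=\I$, $\B=0$ and $\beta>0$. There is a compact interval $S\subset(1,\infty)$ such that the following holds for separated parameters. For some $s\in S$, depending on the parameters, the orbit of \eqref{eq:admm} with $u^0=v^0=(s,0,\ldots,0)^\top$ and $y^0=0$ is bounded, has $v^k=0$ for infinitely many $k$, and has $\|v^k\|\ge\gamma_2^{1/(2m)}$ for infinitely many $k$.
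\end{theorem}

The last $n-1$ coordinates remain zero, so we take $n=1$. In this section, $o(1)$ denotes a quantity that tends to zero with $\tau$, provided that $\tau_1$ is sufficiently small in terms of $\tau$. Put
\[
\Lambda:=\tau^{-(m-1)/m},\quad \varrho:=\tau\Lambda=\tau^{1/m},\quad \hat v:=(\Lambda/\log\Lambda)^{1/m},\quad x:=v/\varrho,\quad z:=y/\Lambda .
\]
The order enters through the identity
\begin{equation}\label{eq:threshold}
\varrho\Lambda^{(m-2)/m}=\tau^{-(m^2-4m+2)/m^2}.
\end{equation}
For integers $m\ge2$, this quantity tends to infinity exactly when $m\ge4$.

On bounded sets of $(x,z)$, the iteration is a scheme with step $1/\Lambda$ for
\begin{equation}\label{eq:burst}
x'=g-zx^{m-1},\qquad z=z^0-\beta bt,\qquad x(0)=x^0,
\end{equation}
where $g=g(u^0)$ and $b=b(u^0)$. Let $0<u^0<1$ and $x^0,z^0\ge0$. Then $x'\le g$ while $z\ge0$, and $x'\ge g+|z|x^{m-1}$ afterwards. So the solution blows up at a finite time $t_{\rm b}$, at which $z<0$. Once $z\le-c$, the remaining lifetime is $O(x^{2-m})$, and therefore $t_{\rm b}$ depends continuously on $(u^0,x^0,z^0)$.

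We call an index $k$ \emph{quiet} if $v^j\le\hat v$ for all $j\le k$.

\begin{lemma}\label{lem:burst}
Let $(u^0,x^0,z^0)$ range over a compact subset of $(0,1)\times\R_+\times\R_+$. Then the last quiet index is $\Lambda(t_{\rm b}+o(1))$, and every quiet $k$ satisfies
\[
u^k=u^0+O(\tau_1\Lambda^2),\qquad z^k=z^0-\beta bk/\Lambda+o(1).
\]
If $k$ is quiet and $v^k=\hat v$, then $z^k\le-c$, $v^{k+1}>\hat v$ and $z^{k+1}\to+\infty$.
\end{lemma}

\begin{proof}
Fix a large $X$. By the convergence of Euler's method, the iterates follow \eqref{eq:burst} until $x\ge X$. This happens at the index $\Lambda(t_{\rm b}+O(X^{2-m})+o(1))$. At that index $z\le-2c_4$, with $c_4>0$ independent of $X$.

Afterwards, as long as $z\le-c_4$ and $v\le\hat v$, we have $w\le-c_4\Lambda/2$, and hence
\[
v^+\ge v\big(1+c\varrho v^{m-2}\big).
\]
So at most $1+C/(\varrho t^{m-2})$ of these iterates lie in an interval $[t,2t]$. Sum over dyadic $t$ between $X\varrho$ and $\hat v$. The number of these iterates is at most $C\log\Lambda+C\Lambda X^{2-m}$. By \eqref{eq:threshold}, the sum of $v^m$ over them is at most $C(\hat v^m+\hat v^2/\varrho)=o(\Lambda)$.

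It follows that $z$ stays bounded and below $-c_4$ up to the last quiet index, and that $u$ changes by $O(\tau_1\Lambda)$ per step. Since $X$ is arbitrary, this proves the first assertions. Finally, $v^k=\hat v$ implies $v^{k+1}\ge c\varrho\hat v^{m-1}$, and so $(v^{k+1})^m/\Lambda\to\infty$ by \eqref{eq:threshold}.
\end{proof}

\begin{lemma}\label{lem:cross}
Fix $0<z_-<z_+$. Consider a continuous path of starts whose orbits all reach, at a quiet index, a fixed compact set as in Lemma \ref{lem:burst}. Suppose that $N$ is quiet at one end of the path and that $N-1$ is not quiet at the other. Then, for separated parameters, there is a subpath on which $N-1$ is quiet, $v^N\ge\hat v$, $v^{N+1}=0$, and $z^{N+1}$ runs from one end of $[z_-,z_+]$ to the other without leaving it.
\end{lemma}

\begin{proof}
Start from the end at which $N$ is quiet. By the last assertion of Lemma \ref{lem:burst}, $\max_{k<N}v^k<\hat v$ there. Let $s'$ be the first point of the path at which this maximum equals $\hat v$. By the same assertion, at $s'$ we have $v^{N-1}=\hat v$, $v^N>\hat v$ and $z^N>2z_+$. Let $s''$ be the last point before $s'$ at which $v^N=\hat v$. There $z^N<0$.

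Between $s''$ and $s'$, the index $N-1$ is quiet and $v^N\ge\hat v$. Choose a subpath there on which $z^N$ runs through $[z_-/2,2z_+]$. On it, $\tau w^N(v^N)^{m-2}\ge c\varrho\hat v^{m-2}\to\infty$. Hence the projection gives $v^{N+1}=0$, and $z^{N+1}=z^N+o(1)$. A further restriction of the path completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:div}]
\emph{Step 1: the initial excursion.} Let $u^0=v^0=s$ range over a compact subset of $(1,\infty)$, and let $y^0=0$. Argue as in Proposition \ref{prop:outside}, using \eqref{eq:collapse}. After a number of steps bounded independently of $\tau_1$, we have $y>\Lambda$, $v\le C\varrho$ and $u=s+o(1)$. During these steps $w\ge c$, and so $v\le C$. The bound $v\le C\varrho$ then persists while $y>\Lambda$.

In this phase, the pair $(u,\pi)$ with $\pi:=\sqrt{\tau_1}\,y$ follows Euler's method with step $\sqrt{\tau_1}$ for
\[
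u'=-\pi u^{m-1},\qquad \pi'=\beta(u^m-1),
\]
up to an $o(1)$ perturbation of the vector field. This system preserves $\pi^2/(2\beta)+u^2/2+u^{2-m}/(m-2)$. Its solution from $(s,0)$ first returns to $\pi=0$ at a time $\Sigma(s)$, transversally, with $u=\hat u(s)<1$. Both functions are continuous. As $s\to\infty$, we have $\hat u(s)\to0$ and $\max\pi\to\infty$. Since $\pi'\ge-\beta$, also $\Sigma(s)\to\infty$.

We may therefore fix $s_*>1$ such that $u_*:=\hat u(s_*)<\frac12$ and $\Sigma$ is not constant on any neighborhood of $s_*$. The discrete orbit first returns to $\{y\le\Lambda\}$ at the quiet index $\tau_1^{-1/2}(\Sigma(s)+o(1))$. At that index,
\begin{equation}\label{eq:return}
u=\hat u(s)+o(1),\qquad x\le C,\qquad z=1+o(1).
\end{equation}

\emph{Step 2: the blow-up time.} For $\vartheta\ge0$, let $\Theta(\vartheta)$ be the blow-up time of $x'=1-(\vartheta-t)x^{m-1}$, $x(0)=0$. Rescaling \eqref{eq:burst} with $x^0=0$ gives
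\begin{equation}\label{eq:scaling}
t_{\rm b}=\frac{\Theta(\vartheta)}{\nu(u)},\qquad z^0=\frac{\beta b\,\vartheta}{\nu(u)},\qquad \nu(u):=(\beta bg^{m-2})^{1/m}.
\end{equation}
The function $\nu$ is strictly increasing on $(0,\frac12]$.

By comparison, a larger $\vartheta$ gives a smaller solution, so $\Theta$ is nondecreasing. It is in fact strictly increasing. Indeed, near blow-up we have $x^{2-m}\sim(m-2)(\Theta-\vartheta)(\Theta-t)$, so equal blow-up times would reverse the order of the two solutions. Comparison in the shifted time $t-\vartheta$ shows that the positive function $\Theta(\vartheta)-\vartheta$ is nonincreasing. Hence $\Theta(\vartheta)-2\vartheta$ is strictly decreasing and has a zero $\vartheta_*>0$.

Put $t_*:=\Theta(\vartheta_*)/\nu(u_*)$. Choose $0<z_-<z_+$ and a small compact interval $U\subset(0,\frac12)$, with $u_*$ in its interior, such that for $x^0=0$
\begin{equation}\label{eq:ends}
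t_{\rm b}(u,z_-)<t_*<t_{\rm b}(u,z_+)\qquad\text{for all }u\in U .
\end{equation}
A \emph{crossing} is a path in $\{u\in U,\ v=0,\ z_-\le z\le z_+\}$ that joins the levels $z=z_-$ and $z=z_+$.

\emph{Step 3: crossings reproduce.} Let $N:=\lfloor t_*\Lambda\rfloor$. By \eqref{eq:ends} and Lemma \ref{lem:burst}, we can apply Lemma \ref{lem:cross} to any crossing. On the resulting subpath, $t_{\rm b}=t_*+o(1)$. There $v^k=O(\Lambda^{1/m})$ for $k\le N$, $\hat w^k=\Lambda(z^k+o(1))$ for $k<N$, and $\hat w^N=O(\Lambda)$. Summing the $u$-updates and using \eqref{eq:scaling}, we find
\begin{align*}
u^{N+1}-u^0&=\tau_1\Lambda^2(u^0)^{m-1}t_*\Big(\frac{\beta bt_*}2-z^0+o(1)\Big)\\
&=\tau_1\Lambda^2(u^0)^{m-1}\frac{\beta bt_*}{2\nu}\big(\Theta(\vartheta)-2\vartheta+o(1)\big),
\end{align*}
where $\Theta(\vartheta)=t_*\nu(u^0)+o(1)$. Near the left end of $U$, this forces $\vartheta\le\vartheta_*-c$, so the increment is positive. Near the right end, it forces $\vartheta\ge\vartheta_*+c$, so the increment is negative. Since the increment is $o(1)$, we get $u^{N+1}\in U$. Thus every crossing has a subpath that is mapped to a crossing by $N+1$ iterations, with $v^N\ge\hat v$ on the way.

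\emph{Step 4: conclusion.} Choose a compact interval $S\subset(1,\infty)$ near $s_*$ such that $\hat u(S)$ lies in the interior of $U$ and $\Sigma$ takes different values at the two ends of $S$. By \eqref{eq:return} and Lemma \ref{lem:burst}, the last quiet index of the orbit from $s$ is $\tau_1^{-1/2}(\Sigma(s)+o(1))$. Its values at the two ends therefore differ by more than $2$. By Lemma \ref{lem:cross}, some iterate maps a compact subinterval of $S$ to a crossing.

Applying Step 3 repeatedly gives a nested sequence of nonempty compact subintervals of $S$. Take $s$ in their intersection. From some index on, its orbit returns to $\{u\in U,\ v=0,\ z_-\le z\le z_+\}$ every $N+1$ steps, and so it is bounded. One step before each return, $v\ge\hat v\ge\gamma_2^{1/(2m)}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For symmetric THDEiCP with a strictly copositive leading tensor, the linearized ADMM of Ling, He and Qi converges with any positive penalty, provided that the parameters are separated and the start lies in $\mathcal S_m$. For QEiCP and for third-order tensors, this covers almost every nonnegative start. From order four on, starts with $\A(u^0)^m>1$ can fail, and it suffices to take $v^0\ne0$ and to scale $u^0$ so that $0<\A(u^0)^m<1$.

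The thresholds $\Gamma_1$ and $\Gamma_2$ are not explicit, so our results do not certify the particular values used in \cite{LHQ}. The limiting eigenvalue need not be the largest one. We have not treated starts on the hypersurface $\A u^m=1$, or the regime in which $\gamma_1/\gamma_2$ stays bounded. We also do not know whether the nonconvergent starts in Theorem \ref{thm:div} form a set of positive measure.

\end{document}
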